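\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\pp}{\mathbb{P}_n}
\newcommand{\re}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\tZ}{\tilde Z}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bv}[1]{\|#1\|_{BV}}

\begin{document}

\title{Adaptivity and limit laws for right censored transformation models with an arbitrary change at a covariate threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the nonparametric maximum likelihood estimator in right censored transformation models whose coefficients change at an unknown covariate threshold. For a fixed jump and a regular design near the threshold, Kosorok and Song obtained $n$-consistency, a compound Poisson limit and adaptivity. We remove their assumptions on the change and on the design near the threshold. Uniformly over the resulting class, the regular parameters converge at rate $\sqrt n$, and the threshold converges at rate $n$ in Kullback--Leibler divergence. The estimator of the regular parameters is within $O_P(\sqrt{\pi_n/n})$ of the one that knows the threshold, where $\pi_n$ is the proportion of subjects whose regime cannot be determined. It is therefore adaptive whenever the threshold can be estimated consistently, however slowly. In all other cases no estimator is adaptive. For a continuous threshold covariate we also determine all limits of the profile likelihood in the adaptive case. They cover jumps, shrinking jumps, bent lines and smoother changes.
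\end{abstract}

\section{Introduction}
A transformation model with a covariate threshold specifies the law of a failure time $T$, given a covariate process $Z$ and a scalar covariate $Y$, by
\begin{equation}\label{model}
P[T>t\mid Z,Y]=\Lambda\left(\int_0^t e^{\beta'Z(s)+[\alpha+\eta'Z_2(s)]\ind\{Y>\zeta\}}\,dA(s)\right).
\end{equation}
Here $Z_2$ is a subvector of $Z$, the function $\Lambda$ is known, and $A$ is unspecified. The choices $\Lambda(u)=e^{-u}$ and $\Lambda(u)=1/(1+u)$ give proportional hazards and proportional odds. The main result of Kosorok and Song \cite[theorems 3, 5 and 6]{ks} concerns the nonparametric maximum likelihood estimator (NPMLE) from right censored data. The estimator of $\zeta$ converges at rate $n$ to a maximizer of a compound Poisson process. The estimator of $(\alpha,\eta,\beta,A)$ is adaptive, meaning that it behaves to first order as though $\zeta$ were known.

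In \cite{ks}, adaptivity is deduced from the fast rate, and the fast rate from a fixed jump. This requires a positive continuous density for $Y$ near the threshold, one-sided continuity of the conditional law of the other variables, and a nonsingular conditional variance of $Z$ at the threshold. The last requirement fails whenever $Y$ is a coordinate of $Z$. It thus excludes the bent line $Z_2=Y$, $\alpha=-\eta\zeta$, which is the example given in \cite{ks} to motivate the intercept $\alpha$.

The Cox model was first treated by Pons \cite{p03}. Later work replaces the threshold by a hyperplane, in the Cox model \cite{dcz} and in linear regression \cite{kang}, and retains the fixed jump. Other regimes have been studied for least squares in linear regression. Hansen \cite{h00} treats shrinking jumps, and Yu and Phillips \cite{yp} connect these with fixed jumps. Yu and Zhao \cite{yz} allow the density of $Y$ to degenerate at the threshold. Closest to our work, Hidalgo, Lee and Seo \cite{hls} find that at a bent line the threshold estimator has rate $n^{1/3}$, while the slopes keep their known-threshold limit. Yu \cite{y19} allows misspecification and other degrees of flatness of the criterion. These results are organized by the local form of the model, and they have no infinite-dimensional parameter to estimate.

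We strengthen the result of \cite{ks}, for the same model and estimator, in three ways. First, we obtain rates, and a bound on the distance between the NPMLE and its known-threshold version, with no local assumption. These hold uniformly, so the change may depend on $n$ or be absent. Even under the conditions of \cite{ks}, the bound improves $o_P(n^{-1/2})$ to $O_P(n^{-1})$. Second, we prove that adaptive estimation is possible if and only if the threshold is consistently estimable, and that the NPMLE is then adaptive. No rate for the threshold is needed. Third, for continuous $Y$ we identify the exact class of limit processes in the adaptive case. To our knowledge, the second and third results have no counterpart even in linear regression.

Section 2 lists the assumptions, and section 3 defines the estimator. Section 4 treats the score and information operators, and section 5 gives the rates. Adaptivity and limit laws are the subject of section 6. Section 7 draws a consequence for inference, and section 8 contains the proofs.

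\section{The data and the assumptions}
We observe $n$ independent copies of $X=(V,\delta,Z,Y)$, where $V=T\wedge C$, $\delta=\ind\{T\le C\}$, and follow-up ends at $\tau<\infty$. The process $Z$ is left-continuous with values in $\re^d$, and $Z_2$ consists of $q$ of its coordinates. Put $k=1+q+d$, $\gamma=(\alpha,\eta',\beta')'\in\re^k$, $\psi=(\gamma,A)$, $\theta=(\psi,\zeta)$ and
\[
\tZ_\zeta(t)=\big(\ind\{Y>\zeta\},\ \ind\{Y>\zeta\}Z_2(t)',\ Z(t)'\big)'.
\]
The exponent in (\ref{model}) is then $\gamma'\tZ_\zeta$. True values carry the subscript $0$. Let $\bv{g}$ be $|g(0)|$ plus the total variation of $g$ on $[0,\tau]$. Also let $\|g\|_2^2=\int_0^\tau g^2dA_0$ and $\|\psi\|=|\gamma|+\|A\|_\infty$.

Fix $\kappa>0$, $m<\infty$, $a<b$, a compact convex set $\Gamma\subset\re^k$, a function $\omega$ with $\omega(0+)=0$, and $\Lambda$. Let $\mathcal P$ be the class of models (\ref{model}) satisfying the following conditions, where dots denote derivatives.
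\begin{itemize}
\item[A1:] $C\le\tau$, and $C$ is independent of $T$ given $(Z,Y)$. Moreover $P[C=\tau,\,Y\notin(a,b]]\ge\kappa$, and $P[A_0(C)\le u]\le\omega(u)$ for $u>0$.
\item[A2:] $\bv{Z}\le m$.
\item[B:] For all $v\in\re^k$ and all bounded measurable $g$,
\[P\Big[\ind\{Y\notin(a,b]\}\int_0^C(v'\tZ_a+g)^2dA_0\Big]\ge\kappa|v|^2.\]
\item[C:] $\zeta_0\in[a,b]$, and $\Gamma$ contains the ball of radius $\kappa$ about $\gamma_0$. The function $A_0$ is continuous and nondecreasing, with $A_0(0)=0$ and $A_0(\tau)\le m$.
\item[D:] $G=-\log\Lambda$ is three times continuously differentiable on $[0,\infty)$, with $G(0)=0$, $\dot G>0$ and $\ddot\Lambda>0$. For some $c_0>0$, both $u^{c_0}\Lambda(u)$ and $u^{1+c_0}\dot\Lambda(u)$ are bounded.
\end{itemize}

Condition B rules out collinearity among the subjects outside the search interval. Inside that interval $Y$ may have atoms or gaps, and $Z$ may be degenerate. We do not require $(\alpha_0,\eta_0)\neq0$.

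Every model satisfying the conditions of \cite[section 2]{ks} belongs to such a class, if their variation bound is read as including $Z(0)$. Only B needs comment. The infimum over $g$ of its left side is a quadratic form in $v$. If this form vanishes at $v$, then their conditions A1 and C3, with left-continuity, make $v'\tZ_a(t)$ almost surely constant on $\{Y\notin(a,b]\}$ for each $t\in(0,\tau]$. Their B1 and B4 then give $v=0$.

Throughout, \emph{the true model is an arbitrary element of $\mathcal P$ that may change with $n$}. We suppress this dependence in the notation. A statement proved for all such sequences holds uniformly over $\mathcal P$. The symbols $\lesssim$ and $\asymp$ hide positive constants that depend only on $\mathcal P$ and on any bound held fixed in the statement. Outer probability is used where needed.

\section{The nonparametric maximum likelihood estimator}
Let $\pp$ be the empirical measure. Put $\phi_\delta=G-\delta\log\dot G$, $H^\theta=\int_0^Ve^{\gamma'\tZ_\zeta}dA$ and
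\[
l(\theta)=\delta\gamma'\tZ_\zeta(V)-\phi_\delta(H^\theta),\qquad
L_n(\theta)=n\pp\big[\delta\log(nA\{V\})+l(\theta)\big],
\]
where $A\{t\}$ is the jump of $A$ at $t$. Let $\hat\psi_\zeta=(\hat\gamma_\zeta,\hat A_\zeta)$ maximize $L_n(\cdot,\zeta)$ over $\gamma\in\Gamma$ and over nondecreasing step functions with jumps at the observed failure times. Write $pL_n(\zeta)$ for the maximum. The NPMLE consists of any maximizer $\hat\zeta_n$ of $pL_n$ on $[a,b]$, together with $\hat\psi_n=\hat\psi_{\hat\zeta_n}$. The known-threshold estimator is $\tilde\psi_n=\hat\psi_{\zeta_0}$.

Define $F_n(t)=\pp[\delta\ind\{V\le t\}]$, $F(t)=P[\delta\ind\{V\le t\}]$ and
\[W(t;\theta)=\ind\{V\ge t\}e^{\gamma'\tZ_\zeta(t)}\dot\phi_\delta(H^\theta).\]

\begin{lemma}\label{l.exist}
On events $\Omega_n$ with $P(\Omega_n)\to1$, a maximizer $\hat\psi_\zeta$ exists for every $\zeta\in[a,b]$. Every maximizer satisfies $\hat A_\zeta(\tau)\lesssim1$ and $d\hat A_\zeta=dF_n/\hat W_\zeta$, where $\hat W_\zeta=\pp W(\cdot;\hat\psi_\zeta,\zeta)$.
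\end{lemma}

\section{Scores and information}
Let $H_0(t)=\int_0^te^{\gamma_0'\tZ_{\zeta_0}}dA_0$, and let $f$ be a measurable function of $(t,Z,Y)$. Replacing $dH_0$ by $e^fdH_0$ gives the log-likelihood ratio $\lambda(f)$ and the score $U(f)$, where
\begin{align*}
\lambda(f)&=\delta f(V)-\phi_\delta\Big(\int_0^Ve^fdH_0\Big)+\phi_\delta(H_0(V)),\\
U(f)&=\delta f(V)-\int_0^\tau fW(\cdot;\theta_0)\,dA_0.
\end{align*}
Write $E_*$ for expectation given $(C,Z,Y)$.

\begin{lemma}\label{l.info}
If $|f|\lesssim1$, then $E_*e^{\lambda(f)}=1$, $E_*U(f)=0$ and
\[-E_*\lambda(f)\asymp E_*\lambda(f)^2\asymp E_*U(f)^2\asymp\int_0^Cf^2dA_0.\]
\end{lemma}

Let $\cH$ be the space of pairs $h=(v,g)$, with $v\in\re^k$ and $g$ left-continuous, for which the norm $|v|+\bv{g}$ is finite. Let $\cH_1$ be its unit ball. Put $\psi(h)=v'\gamma+\int_0^\tau g\,dA$, so that $\sup_{\cH_1}|\psi(h)|\asymp\|\psi\|$, also for signed $A$. The score operator is
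\[U_\theta h=\delta(v'\tZ_\zeta+g)(V)-\int_0^\tau(v'\tZ_\zeta+g)W(\cdot;\theta)\,dA.\]
Thus $U_{\theta_0}h=U(f_h)$, where $f_h=v'\tZ_{\zeta_0}+g$. With $H=H^{(\psi,\zeta_0)}$, define
\begin{align*}
b_h(t;\psi)&=\ind\{V\ge t\}e^{\gamma'\tZ_{\zeta_0}(t)}\Big[\dot\phi_\delta(H)f_h(t)+\ddot\phi_\delta(H)\int_0^Vf_he^{\gamma'\tZ_{\zeta_0}}dA\Big],\\
\hat\sigma_\psi h&=\Big(\int_0^\tau\tZ_{\zeta_0}b_h(\cdot;\psi)\,dA,\ b_h(\cdot;\psi)\Big).
\end{align*}
Differentiation along a segment gives
\begin{equation}\label{deriv}
U_{(\psi_2,\zeta_0)}h-U_{(\psi_1,\zeta_0)}h=-\int_0^1(\psi_2-\psi_1)\big(\hat\sigma_{\psi_1+s(\psi_2-\psi_1)}h\big)\,ds.
\end{equation}
The information operator is $\sigma=P\hat\sigma_{\psi_0}$.

\begin{lemma}\label{l.inv}
The operator $\sigma$ is a bijection of $\cH$, and $\|\sigma\|+\|\sigma^{-1}\|\lesssim1$.
\end{lemma}

\section{Rates of convergence}
Let $J(\zeta)=(\zeta\wedge\zeta_0,\zeta\vee\zeta_0]$. Then $I_\zeta=\ind\{Y\in J(\zeta)\}$ indicates that $\zeta$ puts the subject in the wrong regime. Let $P_\zeta\in\mathcal P$ be the model obtained from $P$ by moving the threshold to $\zeta$ and changing nothing else. With $\xi=l(\psi_0,a)+l(\psi_0,b)-2l(\theta_0)$, we have $\log(dP_\zeta/dP)=I_\zeta\xi$. Define
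\[K(\zeta)=-P[I_\zeta\xi],\qquad Q_n(\zeta)=n\pp[I_\zeta\xi].\]
Thus $K$ is a Kullback--Leibler divergence, and $Q_n$ is the log-likelihood ratio process when $\psi_0$ is known. Let $\rho(t)=\alpha_0+\eta_0'Z_2(t)$ be the threshold effect. Since $I_\zeta\xi=\lambda(\pm I_\zeta\rho)$, lemma \ref{l.info} gives
\begin{equation}\label{mu}
K(\zeta)\asymp P[I_\zeta\xi^2]\asymp\mu(J(\zeta)),\qquad
\mu(J)=P\Big[\ind\{Y\in J\}\int_0^C\rho^2dA_0\Big].
\end{equation}

\begin{theorem}\label{t.rate}
There is a constant $c>0$ such that
\[\sup_{\zeta\in[a,b]}\Big[pL_n(\zeta)-pL_n(\zeta_0)+cn\big\{K(\zeta)+\|\hat\psi_\zeta-\psi_0\|^2\big\}\Big]=O_P(1).\]
In particular, $nK(\hat\zeta_n)=O_P(1)$ and $\sqrt n\|\hat\psi_n-\psi_0\|=O_P(1)$.
\end{theorem}

For large $M$, therefore, $\hat\zeta_n$ lies with high probability in the set
\[\cN_n(M)=\{\zeta\in[a,b]:nK(\zeta)\le M\}.\]
The largest proportion of subjects that such a threshold misplaces is
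\[\pi_n(M)=\sup_{\zeta\in\cN_n(M)}PI_\zeta.\]
This one quantity controls the interaction between $\zeta$ and $\psi$.

\begin{theorem}\label{t.oracle}
For every $M<\infty$,
\[\sup_{\zeta\in\cN_n(M)}\Big\{\sqrt n\|\hat\psi_\zeta-\tilde\psi_n\|+\big|pL_n(\zeta)-pL_n(\zeta_0)-Q_n(\zeta)\big|\Big\}=O_P\big(\sqrt{\pi_n(M)}\big).\]
\end{theorem}

The reason is that the bias of the score at a wrong threshold is of first order in $\rho$, while $K$ is of second order. The Cauchy--Schwarz inequality bounds the bias by a multiple of $\{K(\zeta)PI_\zeta\}^{1/2}$.

Under the conditions of \cite{ks}, their lemma 7 gives $K(\zeta)\asymp|\zeta-\zeta_0|$ near $\zeta_0$. Theorem \ref{t.rate} then recovers $n$-consistency, and theorem \ref{t.oracle} gives $\|\hat\psi_n-\tilde\psi_n\|=O_P(n^{-1})$.

\section{Adaptivity and weak convergence}
\subsection{The regular parameters}
For a fixed model the next expansion is standard; see \cite{mrv,p98,ks}. We need it along sequences.

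\begin{lemma}\label{l.lin}
Uniformly in $h\in\cH_1$, we have $\sqrt n(\tilde\psi_n-\psi_0)(h)=\sqrt n\,\pp U_{\theta_0}\sigma^{-1}h+o_P(1)$.
\end{lemma}

Call a nonrandom sequence $\zeta_1=\zeta_{1,n}\in[a,b]$ a \emph{neighbor} if $nK(\zeta_1)=O(1)$. An estimator of $\psi$, or of some of its components, is \emph{adaptive} if, for every neighbor, it differs from the corresponding part of $\hat\psi_{\zeta_1}$ by $o(n^{-1/2})$ in $P_{\zeta_1}$-probability. An estimator $\check\zeta_n$ is \emph{consistent} if, for every neighbor, the mass that the law of $Y$ gives to $(\check\zeta_n\wedge\zeta_1,\check\zeta_n\vee\zeta_1]$ tends to zero in $P_{\zeta_1}$-probability. Neighbors enter these definitions to exclude procedures that merely guess $\zeta_0$. Consider the condition
\begin{itemize}
\item[S:] $\pi_n(M)\to0$ for every $M<\infty$.
\end{itemize}

\begin{theorem}\label{t.iff}
The following are equivalent:
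\begin{itemize}
\item[(i)] condition S holds;
\item[(ii)] some estimator of $\zeta$ is consistent;
\item[(iii)] $\hat\zeta_n$ is consistent;
\item[(iv)] some estimator of $(\alpha,\eta)$ is adaptive;
\item[(v)] $\hat\psi_n$ is adaptive.
\end{itemize}
When they hold, $\hat\psi_n$ satisfies the expansion in lemma \ref{l.lin}.
\end{theorem}

For a fixed model, (\ref{mu}) shows that the union of the $J(\zeta)$ over $\cN_n(M)$ decreases to a $\mu$-null interval. Hence S holds unless the threshold effect vanishes on an interval of positive probability adjoining $\zeta_0$. Outside that case, $\sqrt n(\hat\psi_n-\psi_0)$ has the efficient Gaussian limit of \cite[theorem 6]{ks}, however slowly $\hat\zeta_n$ converges.

The order of the first bound in theorem \ref{t.oracle} is also the best possible.

\begin{proposition}\label{p.sharp}
Suppose $E[A_0(C)\mid Y]\ge\kappa$, and that $\pi_n=\pi_n(M)$ satisfies $\pi_n\to0$ and $n\pi_n\to\infty$ for some $M$. Then no estimator of $(\alpha,\eta)$ meets the definition of adaptivity with $o(\sqrt{\pi_n/n})$ in place of $o(n^{-1/2})$.
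\end{proposition}

\subsection{The threshold}
We measure the threshold on the scale $s_n(\zeta)=\mathrm{sign}(\zeta-\zeta_0)\,nK(\zeta)$. Define a measure on $\re^2$ by
\[\nu_n(B)=nP\big[(e^\xi-1-\xi)\ind\{Y\in(a,b],\ (s_n(Y),\xi)\in B\}\big].\]
Let $\mathcal V$ be the set of measures on $\re^2$ whose first marginal is Lebesgue measure and whose second coordinate has bounded support. Put
\[\chi(t,x)=\frac{e^{itx}-1-it(e^x-1)}{e^x-1-x},\qquad\chi(t,0)=-t^2-it.\]
For $\nu\in\mathcal V$, let $Q_\nu$ be the cadlag process on $\re$ with $Q_\nu(0)=0$ and independent increments, specified as follows. Its increment across an interval $J$ on either side of $0$, taken in the direction away from $0$, has characteristic function
\[t\mapsto\exp\int_{J\times\re}\chi(t,x)\,\nu(ds,dx).\]
Mass of $\nu$ at $x=0$ produces a Brownian part, and mass elsewhere produces jumps. Infinitely divisible limits of likelihood ratios are classical \cite{lecam}. Let $\mathcal M_\nu=\{s:Q_\nu(s)\vee Q_\nu(s-)=\sup Q_\nu\}$ and $R_n=pL_n(\hat\zeta_n)-pL_n(\zeta_0)$.

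\begin{theorem}\label{t.limit}
Assume S, that $Y$ has no atoms in $[a,b]$, and that $nK(a)\wedge nK(b)\to\infty$. Every subsequence then has a further subsequence along which $\nu_n$ converges vaguely to some $\nu\in\mathcal V$. Along any such subsequence the following hold.
\begin{itemize}
\item[(i)] Almost surely $Q_n=Q_n^*\circ s_n$, where $Q_n^*\rightsquigarrow Q_\nu$ in $D[-M,M]$ for every $M$.
\item[(ii)] The triple $(Q_n^*,s_n(\hat\zeta_n),R_n)$ is tight. Each of its weak limits has the form $(Q_\nu,\hat s,\sup Q_\nu)$, with $\hat s\in\mathcal M_\nu$ almost surely.
\item[(iii)] $Q_n^*$ is asymptotically independent of every finite collection of the variables $\sqrt n(\hat\psi_n-\psi_0)(h)$. If $\mathcal M_\nu$ is almost surely a point, then $s_n(\hat\zeta_n)$ converges weakly to that point and shares this independence.
\end{itemize}
Conversely, every $\nu\in\mathcal V$ arises in this way from a sequence of Cox models in some class $\mathcal P$.
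\end{theorem}

In the setting of \cite{ks}, $Q_\nu$ is their compound Poisson process after a linear change of time on each side. The set $\mathcal M_\nu$ is then not a point, and the limit of the estimator depends on which maximizer is chosen; see \cite{ss}. The set-valued form of (ii) follows \cite{f04}.

When single observations carry little information, there is only one limit. Let $\mathbb T$ be the almost surely unique maximizer of $\mathbb B(s)-|s|/2$, where $\mathbb B$ is two-sided standard Brownian motion.

\begin{corollary}\label{c.gauss}
Under the assumptions of theorem \ref{t.limit}, suppose that $\nu_n\{|s|\le M,|x|>\epsilon\}\to0$ for all $M,\epsilon>0$. Then $2s_n(\hat\zeta_n)\rightsquigarrow\mathbb T$, and $P[R_n\le x]\to(1-e^{-x})^2$ for $x\ge0$.
\end{corollary}

For a concrete case, fix $\beta_0$, $A_0$, $\zeta_0\in(a,b)$ and the law of $(C,Z,Y)$. Let $Z_2=(Y,\ldots,Y^q)'$, so that $\rho=\rho_n(Y)$ is a polynomial. Let $\mathcal I(y)=E[U(1)^2\mid Y=y]$, computed in the model with $\alpha=0$ and $\eta=0$.

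\begin{corollary}\label{c.poly}
Suppose $Y$ has a density $f_Y$, and that $f_Y$ and $\mathcal I$ are positive and continuous at $\zeta_0$. If $\rho_n(\zeta_0)\to0$ and $n(\alpha_0^2+|\eta_0|^2)\to\infty$, then $\hat\psi_n$ is adaptive and
\[nf_Y(\zeta_0)\mathcal I(\zeta_0)\int_{\zeta_0}^{\hat\zeta_n}\rho_n(y)^2dy\rightsquigarrow\mathbb T.\]
\end{corollary}

This formula contains the analogues of the limits in \cite{h00} and \cite{hls}, and all regimes between them. For $\rho_n(y)=c(y-\zeta_0)^j$, with $c\ne0$ and $j\ge1$, it gives
\[n^{1/(2j+1)}(\hat\zeta_n-\zeta_0)\rightsquigarrow\left\{\frac{(2j+1)\mathbb T}{c^2f_Y(\zeta_0)\mathcal I(\zeta_0)}\right\}^{1/(2j+1)}.\]
Theorem \ref{t.oracle} then gives $\|\hat\psi_n-\tilde\psi_n\|=O_P(n^{-(j+1)/(2j+1)})$. The bent line is the case $j=1$.

When S fails, theorems \ref{t.rate} and \ref{t.oracle} still apply, but we do not derive a limit law.

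\section{Inference for the threshold}
The Brownian case is the least favorable one for the likelihood ratio. This is familiar for parametric change-points; see \cite{w86,s88,h00}. Theorem \ref{t.oracle} carries it over to the present model.

\begin{corollary}\label{c.lr}
Under S, $\liminf_nP[R_n\le x]\ge(1-e^{-x})^2$ for every $x\ge0$.
\end{corollary}

Under S, the set $\{\zeta:pL_n(\hat\zeta_n)-pL_n(\zeta)\le3.68\}$ therefore has asymptotic coverage at least $0.95$. It requires no resampling and no knowledge of the rate.

\section{Proofs}

\emph{Proof of lemma \ref{l.exist}.} By A1, A2 and C, $P[V=\tau,\delta=0]\ge2p$ for a constant $p>0$. Let $\Omega_n$ be the event that at least $pn$ subjects are censored at $\tau$ and that the failure times are distinct. Then $P(\Omega_n)\to1$.

Since $\phi_0=-\log\Lambda$ and $\phi_1=-\log(-\dot\Lambda)$, condition D gives $\phi_\delta(u)\ge(\delta+c_0)\log(1+u)-O(1)$. Also $H^\theta\gtrsim A(V)$. Let $a_j$ be the successive jumps of $A$, let $A_j=a_1+\cdots+a_j$, and put $x=\log(1+A(\tau))$. On $\Omega_n$,
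\[L_n(\theta)\le O(n)+\sum_j\log\frac{na_j}{1+A_j}-c_0pnx.\]
Now $\sum_ja_j/(1+A_j)\le x$ and $\log y\le\epsilon y-\log\epsilon$. Taking $\epsilon=c_0p/2$ yields $L_n(\theta)\le O(n)-\epsilon nx$. Since $L_n(\gamma,F_n,\zeta)\ge-O(n)$, only a compact set on which $x\lesssim1$ matters. There $L_n(\cdot,\zeta)$ is continuous into $[-\infty,\infty)$, so it attains its maximum, with every $a_j>0$. Differentiation in $a_j$ gives the stated equation. $\Box$

\medskip
From now on we work on $\Omega_n$. Every parameter $A$ below is nondecreasing with $A(\tau)\lesssim1$. If $D$ is right-continuous, has bounded variation and satisfies $D(0)=0$, integration by parts gives
\begin{equation}\label{parts}
\Big|\int_0^\tau g\,dD\Big|\lesssim\bv{g}\|D\|_\infty.
\end{equation}
Condition D makes $\dot\phi_\delta$ positive and continuously differentiable. With $W_0=PW(\cdot;\theta_0)$, it follows that
\begin{equation}\label{W}
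\begin{gathered}
\bv{W(\cdot;\theta)}\lesssim1,\qquad\bv{W(\cdot;\psi_1,\zeta)-W(\cdot;\psi_2,\zeta)}\lesssim\|\psi_1-\psi_2\|,\\
\pp W(\cdot;\theta)\gtrsim1,\qquad W_0\gtrsim1.
\end{gathered}
\end{equation}
Likewise $U_\theta h$ is Lipschitz in $\psi$. By uniform continuity of $\ddot\phi_\delta$ on compact sets, $\psi\mapsto\hat\sigma_\psi h\in\cH$ is bounded and uniformly continuous. These properties hold uniformly in $X$, in the threshold and in $h\in\cH_1$.

\medskip
\emph{Proof of lemma \ref{l.info}.} The variable $e^{\lambda(f)}$ is a conditional likelihood ratio, so it has conditional mean one. The two conditional hazards have log ratio
\[\tilde f(t)=f(t)+\log\dot G\Big(\int_0^te^fdH_0\Big)-\log\dot G(H_0(t)).\]
Hence $\lambda(f)=\delta\tilde f(V)-\int_0^V(e^{\tilde f}-1)\dot G(H_0)\,dH_0$, and
\[-E_*\lambda(f)=\int_0^C(e^{\tilde f}-1-\tilde f)\Lambda(H_0)\dot G(H_0)\,dH_0\asymp\int_0^C\tilde f^2dA_0.\]
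We have $|f(t)-\tilde f(t)|\lesssim\int_0^t|f|\,dA_0$. Gronwall's inequality then gives $\int_0^t|f|\,dA_0\lesssim\int_0^t|\tilde f|\,dA_0$. Together these bounds show that $\int_0^C\tilde f^2dA_0\asymp\int_0^Cf^2dA_0$. Since $\lambda=\lambda(f)$ is bounded, we also have $-E_*\lambda=E_*(e^\lambda-1-\lambda)\asymp E_*\lambda^2$.

Finally, $\lambda(sf)/s\to U(f)$ uniformly as $s\to0$, which gives the assertion on $E_*U(f)^2$. Expanding $E_*e^{\lambda(sf)}=1$ to second order gives $E_*U(f)=0$ and
\begin{equation}\label{ident}
E_*U(f)^2=E_*\Big[\dot\phi_\delta(H_0(V))\int_0^Vf^2dH_0+\ddot\phi_\delta(H_0(V))\Big(\int_0^Vf\,dH_0\Big)^2\Big].\qquad\Box
\end{equation}

Taking $f$ nonrandom in $PU(f)=0$ shows that $dF=W_0\,dA_0$. Conditions A1, A2 and B give, for bounded $g$,
\begin{equation}\label{coer}
|v|^2+\|g\|_2^2\lesssim P\Big[\ind\{Y\notin(a,b]\}\int_0^C(v'\tZ_a+g)^2dA_0\Big].
\end{equation}
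On $\{Y\notin(a,b]\}$ we have $\tZ_\zeta=\tZ_a$ for every $\zeta\in[a,b]$.

\medskip
\emph{Proof of lemma \ref{l.inv}.} The formula for $\sigma$ defines a bounded operator on $\cH$, and a bounded symmetric operator on $\re^k\times L_2(A_0)$. By (\ref{ident}), lemma \ref{l.info} and (\ref{coer}),
\[\langle\sigma h,h\rangle=PU(f_h)^2\asymp|v|^2+\|g\|_2^2\]
for bounded $g$. By density, $\sigma$ has a uniformly bounded inverse on this Hilbert space.

The second component of $\sigma h$ is $W_0g+\mathcal Kh$, where $\mathcal Kh$ is left-continuous and $\bv{\mathcal Kh}\lesssim|v|+\|g\|_2$. Given $h^*=(v^*,g^*)\in\cH$, solve $\sigma h=h^*$ in the Hilbert space, and take the version $g=(g^*-\mathcal Kh)/W_0$. This is the unique solution in $\cH$. By (\ref{W}), its norm is at most a constant times that of $h^*$. $\Box$

\medskip
We use three results from \cite{vw}. The first is theorem 2.6.9: if a bounded class has $L_2(Q)$ covering numbers of order $\epsilon^{-N}$, its closed convex hull has entropy of order at most $\epsilon^{-2N/(N+2)}$. The other two concern a suitably measurable class with finite uniform entropy integral. By theorem 2.14.1, the expected supremum of $\sqrt n|\pp-P|$ over the class is at most a multiple of that integral times the $L_2(P)$ norm of the envelope. By theorem 2.8.3, if the class is bounded, its empirical process is asymptotically equicontinuous uniformly in $P$. In particular, for a fixed function $z$ and a nested family of sets $B$,
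\begin{equation}\label{max}
E\sup_B|(\pp-P)[z\ind_B]|\lesssim(Pz^2/n)^{1/2}.
\end{equation}

\begin{lemma}\label{l.ent}
Let $t\in[0,\tau]$, $h\in\cH_1$ and $\theta$ vary, with $A(\tau)\lesssim1$. The classes formed by $W(t;\theta)$, $U_\theta h$, $b_h(t;\psi_0)$ and the first component of $\hat\sigma_{\psi_0}h$ have uniformly bounded envelopes and uniform entropy integrals.
\end{lemma}

\emph{Proof.} A bounded, pointwise ordered family has $L_2(Q)$ covering numbers of order $\epsilon^{-2}$ for every $Q$. This applies to $\ind\{V\ge t\}$, to $\ind\{Y>\zeta\}$, and to the positive and negative variations on $[0,t]$ of each coordinate of $Z$. Hence the functions $\ind\{V\ge t\}e^{\gamma'\tZ_\zeta(t)}$, and their products with coordinates of $\tZ_\zeta(t)$, have polynomial covering numbers.

Their integrals against signed measures of bounded mass lie in a multiple of the closed symmetric convex hull. They therefore have entropy of order $\epsilon^{-r}$ for some $r<2$. So do the functions $g(V)$, which are mixtures of indicators. Each listed function is a Lipschitz function of finitely many members of these classes, of bounded Euclidean parameters, and of fixed bounded functions such as $Z(V)$ and $\ddot\phi_\delta(H_0(V))$. This proves the entropy bound. Pointwise measurability follows by approximating times from the left and thresholds from the right. $\Box$

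\medskip
Put $D_n=F_n-F$, so that $\|D_n\|_\infty=O_P(n^{-1/2})$. Define
\[w=W(\cdot;\psi_0,a)+W(\cdot;\psi_0,b)-2W(\cdot;\theta_0),\]
so that $W(\cdot;\psi_0,\zeta)-W(\cdot;\theta_0)=I_\zeta w$. For $r\ge0$, let $\bar I_r=\sup_{K(\zeta)\le r}I_\zeta$ and $p_r=P\bar I_r$. Applying $U$ coordinatewise, set
\begin{align*}
B_1(r)&=\sup_{K(\zeta)\le r}|(\pp-P)[I_\zeta\xi]|,&
B_2(r)&=\sup_{K(\zeta)\le r}|\pp U(\tZ_\zeta-\tZ_{\zeta_0})|,\\
B_3(r)&=\pp\Big[\bar I_r\Big(\|w\|_2+\int_0^\tau|w|\,dF_n\Big)\Big],&
B_4(r)&=\pp\Big[\bar I_r\sup_t\Big|\int_0^tw\,dD_n\Big|\Big].
\end{align*}

\begin{lemma}\label{l.loc}
We have $EB_1(r)\lesssim\sqrt{r/n}$, $EB_2(r)\lesssim\sqrt{p_r/n}$,
\[EB_3(r)\lesssim\sqrt{rp_r}+p_r/n\qquad\text{and}\qquad EB_4(r)\lesssim\sqrt{rp_r/n}+p_r/n.\]
\end{lemma}

\emph{Proof.} The intervals $J(\zeta)$ form two nested families. Hence (\ref{mu}) and monotone convergence give $P[\bar I_r\xi^2]\lesssim r$ and $P[\bar I_r\int_0^C\rho^2dA_0]\lesssim r$. The first bound now follows from (\ref{max}). So does the second, because $U(\tZ_\zeta-\tZ_{\zeta_0})$ has mean zero and equals $I_\zeta$ times a fixed bounded vector.

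Next, $|w(t)|\lesssim\ind\{V\ge t\}(|\rho(t)|+\int_0^V|\rho|\,dA_0)$. Thus $P[\bar I_r\|w\|_2^2]\lesssim r$, and so $P[\bar I_r\|w\|_2]\lesssim\sqrt{rp_r}$. Let $w_i$ be the function $w$ of subject $i$, and condition on $X_i$. That subject's own term in $F_n$ or $D_n$ contributes $O(1/n)$ to the integrals of $w_i$. For the other subjects, use $dF\lesssim dA_0$, and apply (\ref{max}) with $z=\delta w_i(V)$ and the sets $\{V\le t\}$. This gives
\begin{align*}
E\Big[\int_0^\tau|w_i|\,dF_n\Bigm|X_i\Big]&\lesssim\|w_i\|_2+n^{-1},\\
E\Big[\sup_t\Big|\int_0^tw_i\,dD_n\Big|\Bigm|X_i\Big]&\lesssim n^{-1/2}\|w_i\|_2+n^{-1}.
\end{align*}
The last two bounds follow. $\Box$

\medskip
\emph{Proof of theorem \ref{t.rate}.} We smooth $\hat A_\zeta$ by replacing $F_n$ with $F$, a device taken from \cite[section 6]{ks}. Put
\[g_\zeta=\log(W_0/\hat W_\zeta),\qquad d\bar A_\zeta=dF/\hat W_\zeta=e^{g_\zeta}dA_0,\qquad\bar\theta=(\hat\gamma_\zeta,\bar A_\zeta,\zeta),\]
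and $\Delta_\zeta=|\hat\gamma_\zeta-\gamma_0|+\|g_\zeta\|_2$. All bounds below are uniform in $\zeta$. By (\ref{parts}) and (\ref{W}),
\begin{equation}\label{smooth}
\|\hat A_\zeta-\bar A_\zeta\|_\infty\lesssim\|D_n\|_\infty,\qquad\|\hat\psi_\zeta-\psi_0\|\lesssim\Delta_\zeta+\|D_n\|_\infty.
\end{equation}
Since $\int\hat W_\zeta\,d(\hat A_\zeta-\bar A_\zeta)=D_n(\tau)$, a Taylor expansion in $A$ about $\hat A_\zeta$ gives
\[n^{-1}pL_n(\zeta)=-\int\log\hat W_\zeta\,dF_n+\pp l(\bar\theta)-D_n(\tau)+O_P(n^{-1}).\]
Write $W_{n,\zeta}=\pp W(\cdot;\psi_0,\zeta)$ and $W_n=W_{n,\zeta_0}$, and define
\[\ell_n=-\int\log W_0\,dF-\int\log W_n\,dD_n+\pp l(\theta_0)-D_n(\tau),\]
which does not depend on $\zeta$. With $f=g_\zeta+\hat\gamma_\zeta'\tZ_\zeta-\gamma_0'\tZ_{\zeta_0}$, we have $\lambda(f)=\delta g_\zeta(V)+l(\bar\theta)-l(\theta_0)$. Rearranging gives
\begin{equation}\label{dec}
\begin{split}
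n^{-1}pL_n(\zeta)-\ell_n={}&P\lambda(f)+(\pp-P)[l(\bar\theta)-l(\psi_0,\zeta)]+(\pp-P)[I_\zeta\xi]\\
&-\int\log\frac{\hat W_\zeta}{W_{n,\zeta}}\,dD_n-\int\log\frac{W_{n,\zeta}}{W_n}\,dD_n+O_P(n^{-1}).
\end{split}
\end{equation}

We bound the five terms in turn. Note that $f=g_\zeta+(\hat\gamma_\zeta-\gamma_0)'\tZ_\zeta\pm I_\zeta\rho$. By (\ref{coer}), $\Delta_\zeta^2\lesssim P\int_0^Cf^2dA_0$. The triangle inequality then gives the same bound for $\mu(J(\zeta))$. By lemma \ref{l.info} and (\ref{mu}), the first term is at most $-2c_1\{\Delta_\zeta^2+K(\zeta)\}$ for a constant $c_1>0$.

Along the segment from $(\psi_0,\zeta)$ to $\bar\theta$, the derivative of $l$ is
\[U_\theta(\hat\gamma_\zeta-\gamma_0,0)-\int W(\cdot;\theta)(e^{g_\zeta}-1)\,dA_0.\]
By lemma \ref{l.ent}, the second term is therefore $O_P(n^{-1/2})\Delta_\zeta$. The third term is at most $B_1(K(\zeta))$.

For the last two terms, write $\log(x/y)=(x-y)\int_0^1\{sx+(1-s)y\}^{-1}ds$. By (\ref{W}), the integral factor has bounded $BV$ norm in both cases. Hence (\ref{parts}), (\ref{W}) and (\ref{smooth}) bound the fourth term by a multiple of $(\Delta_\zeta+\|D_n\|_\infty)\|D_n\|_\infty$. In the fifth term, $W_{n,\zeta}-W_n=\pp[I_\zeta w]$. Applying (\ref{parts}) for each subject, with $D=\int_0^\cdot w_i\,dD_n$, bounds this term by a multiple of $B_4(K(\zeta))$.

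By lemma \ref{l.loc}, the variable $\Xi=\sum_{j\ge0}2^{-3j/4}n(B_1+B_4)(2^j/n)$ has bounded expectation. By monotonicity,
\[n(B_1+B_4)(r)\le\Xi\,(1+2nr)^{3/4}\qquad\text{for all }r\ge0.\]
Young's inequality now turns (\ref{dec}) into
\[pL_n(\zeta)-n\ell_n\le-c_1n\{\Delta_\zeta^2+K(\zeta)\}+O_P(1).\]

It remains to bound $pL_n(\zeta_0)$ from below. Let $dA^\circ=dF_n/W_n$. By lemma \ref{l.ent} and (\ref{parts}), $\|A^\circ-A_0\|_\infty=O_P(n^{-1/2})$. Expanding about $A_0$ gives
\begin{align*}
n^{-1}L_n(\gamma_0,A^\circ,\zeta_0)&=-\int\log W_n\,dF_n+\pp l(\theta_0)-\int W_n\,d(A^\circ-A_0)+O_P(n^{-1})\\
&=\ell_n+\int\Big(\frac{W_n}{W_0}-1-\log\frac{W_n}{W_0}\Big)dF+O_P(n^{-1}).
\end{align*}
The last integrand is nonnegative, so $pL_n(\zeta_0)\ge n\ell_n-O_P(1)$. Thus
\begin{equation}\label{basic}
pL_n(\zeta)-pL_n(\zeta_0)\le-c_1n\{\Delta_\zeta^2+K(\zeta)\}+O_P(1),
\end{equation}
and (\ref{smooth}) completes the proof. $\Box$

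\medskip
\emph{Proof of theorem \ref{t.oracle}.} Put $r=M/n$ and $\pi=\pi_n(M)$, so that $p_r\le2\pi$. All bounds are uniform in $\zeta\in\cN_n(M)$ and $h\in\cH_1$. By Markov's inequality and lemma \ref{l.loc},
\[\pp\bar I_r=O_P(\pi),\qquad B_2(r)+B_3(r)=O_P(\sqrt{\pi/n}),\qquad B_4(r)=O_P(\sqrt\pi/n).\]
Define
\begin{equation}\label{u}
u_{\zeta,h}=U_{(\psi_0,\zeta)}h-U_{\theta_0}h=v'U(\tZ_\zeta-\tZ_{\zeta_0})-I_\zeta\int(v'\tZ_\zeta+g)w\,dA_0.
\end{equation}
Then $|\pp u_{\zeta,h}|\lesssim B_2(r)+B_3(r)=O_P(\sqrt{\pi/n})$.

We first treat the profile likelihood. Let $Q_n(\psi,\zeta)=n\pp[l(\psi,\zeta)-l(\psi,\zeta_0)]$. Only subjects with $I_\zeta=1$ contribute to this sum. For any $z\in[a,b]$, a Taylor expansion therefore gives
\begin{align*}
Q_n(\hat\psi_z,\zeta)-Q_n(\zeta)={}&n\pp u_{\zeta,(\hat\gamma_z-\gamma_0,0)}-n\pp\Big[I_\zeta\int w\,d(\hat A_z-A_0)\Big]\\
&+O\big(n\|\hat\psi_z-\psi_0\|^2\,\pp\bar I_r\big).
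\end{align*}
We have $d(\hat A_z-A_0)=(e^{g_z}-1)dA_0+dD_n/\hat W_z$. By the Cauchy--Schwarz inequality and (\ref{parts}), the middle term is at most a multiple of $n\Delta_zB_3(r)+nB_4(r)$ in absolute value. Hence, uniformly in $z$,
\begin{equation}\label{Qdiff}
|Q_n(\hat\psi_z,\zeta)-Q_n(\zeta)|\le(1+n\Delta_z^2)\,O_P(\sqrt\pi).
\end{equation}
By the definition of the profile likelihood,
\begin{equation}\label{sand}
Q_n(\hat\psi_{\zeta_0},\zeta)\le pL_n(\zeta)-pL_n(\zeta_0)\le Q_n(\hat\psi_\zeta,\zeta).
\end{equation}
Now $n\Delta_{\zeta_0}^2=O_P(1)$ by (\ref{basic}), and $|Q_n(\zeta)|\le M+nB_1(r)=O_P(1)$. So the left side of (\ref{sand}) is $O_P(1)$. Then (\ref{basic}) gives $n\Delta_\zeta^2=O_P(1)$. Applying (\ref{Qdiff}) to both sides of (\ref{sand}) proves the bound for $pL_n$.

We turn to $x_\zeta=\|\hat\psi_\zeta-\tilde\psi_n\|$. Both estimators are now known to be within $O_P(n^{-1/2})$ of $\psi_0$. With probability tending to one, their Euclidean parts are interior to $\Gamma$ and they solve their score equations. Then
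\begin{equation}\label{two}
0=\pp\big[U_{(\hat\psi_\zeta,\zeta)}h-U_{(\hat\psi_\zeta,\zeta_0)}h\big]+\pp\big[U_{(\hat\psi_\zeta,\zeta_0)}h-U_{(\tilde\psi_n,\zeta_0)}h\big].
\end{equation}
The first bracket vanishes when $I_\zeta=0$ and is Lipschitz in $\psi$. Its average is thus $\pp u_{\zeta,h}+O_P(\pi/\sqrt n)$.

By lemma \ref{l.exist} and (\ref{W}), the total variation of $\hat A_\zeta-\hat A_{\zeta_0}$ is at most a multiple of
\[\int|\hat W_\zeta-\hat W_{\zeta_0}|\,dF_n\lesssim x_\zeta+B_3(r)+\|\tilde\psi_n-\psi_0\|\,\pp\bar I_r=x_\zeta+O_P(\sqrt{\pi/n}).\]
For $\psi$ between the two estimators, lemma \ref{l.ent} and uniform continuity show that $\pp\hat\sigma_\psi h-\sigma h$ is $o_P(1)$ in supremum norm. Applying (\ref{deriv}) to the second bracket of (\ref{two}) therefore gives
\begin{equation}\label{fine}
(\hat\psi_\zeta-\tilde\psi_n)(\sigma h)=\pp u_{\zeta,h}+O_P(\pi/\sqrt n)+o_P\big(x_\zeta+\sqrt{\pi/n}\big).
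\end{equation}
By lemma \ref{l.inv}, the supremum of the left side over $\cH_1$ is at least a constant times $x_\zeta$. Hence $x_\zeta=O_P(\sqrt{\pi/n})$. $\Box$

\medskip
\emph{Proof of lemma \ref{l.lin}.} By theorem \ref{t.rate}, $\|\tilde\psi_n-\psi_0\|=O_P(n^{-1/2})$. So $\pp U_{(\tilde\psi_n,\zeta_0)}h=0$ for all $h$, with probability tending to one. Lemma \ref{l.ent} and uniform equicontinuity give
\[(\pp-P)U_{(\tilde\psi_n,\zeta_0)}h=\pp U_{\theta_0}h+o_P(n^{-1/2}).\]
By (\ref{deriv}), $PU_{(\tilde\psi_n,\zeta_0)}h=-(\tilde\psi_n-\psi_0)(\sigma h)+o_P(n^{-1/2})$. Add the two expansions and apply lemma \ref{l.inv}. $\Box$

\medskip
\emph{Proof of theorem \ref{t.iff}.} Assume S, and let $\zeta_1$ be a neighbor. The measure $\mu$ does not depend on the threshold. By (\ref{mu}), thresholds within divergence $M/n$ of $P_{\zeta_1}$ therefore lie, together with $\zeta_1$, in $\cN_n(M_1)$ for some fixed $M_1$. So S also holds for $P_{\zeta_1}$. Theorems \ref{t.rate} and \ref{t.oracle}, applied under $P_{\zeta_1}$, give (iii) and (v). These imply (ii), (iv) and the final assertion.

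For the converse, note that the sample laws under $P$ and under any neighbor are mutually contiguous. Indeed, the likelihood ratio has second moment
\[\{1+P(e^{I_{\zeta_1}\xi}-1)^2\}^n=O(1)\]
by (\ref{mu}), and the same holds with the roles reversed.

Suppose S fails. Then there is a neighbor with $PI_{\zeta_1}\ge\epsilon>0$ along a subsequence, to which we pass. By contiguity, a consistent estimator would approach both $\zeta_0$ and $\zeta_1$ under $P$. This is impossible, so (ii) and (iii) fail.

We now refute (iv), and hence (v). For $c\in\re^{q+1}$, let $h^c\in\cH$ have first $q+1$ coordinates $c$ and all other components zero. The first $q+1$ coordinates of $\sigma^{-1}h^c$ equal $\Sigma c$ for a symmetric matrix $\Sigma$. The proof of lemma \ref{l.inv} shows that $c'\Sigma c\asymp|c|^2$. Choose $c=\Sigma^{-1}(1,0,\ldots,0)'$, which is bounded, and let $h=(v,g)=\sigma^{-1}h^c$. Then
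\begin{equation}\label{choice}
v'(\tZ_{\zeta_1}-\tZ_{\zeta_0})=\pm I_{\zeta_1}.
\end{equation}
Let $\sigma_1$ be the information operator under $P_{\zeta_1}$. Put $h_1=(v_1,g_1)=\sigma_1^{-1}h^c$ and $f_1=v_1'\tZ_{\zeta_1}+g_1$.

If an adaptive estimator exists, contiguity gives $(\hat\psi_{\zeta_1}-\tilde\psi_n)(h^c)=o_P(n^{-1/2})$. By lemma \ref{l.lin} under each model, and contiguity again,
\[\sqrt n\,\pp\big[U_{(\psi_0,\zeta_1)}h_1-U_{\theta_0}h\big]=o_P(1).\]
The summands are uniformly bounded, so the central limit theorem forces their variance to tend to zero. They equal
\[U(f_1-f_h)-I_{\zeta_1}\int f_1w\,dA_0,\]
and the second term has second moment $O(1/n)$. Thus lemma \ref{l.info} gives $P\int_0^C(f_1-f_h)^2dA_0\to0$. By (\ref{coer}), $|v_1-v|+\|g_1-g\|_2\to0$. Then (\ref{choice}) gives $P[I_{\zeta_1}A_0(C)]\to0$. But A1 implies
\[PI_{\zeta_1}\le\omega(u)+u^{-1}P[I_{\zeta_1}A_0(C)]\qquad\text{for every }u>0.\]
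Hence $PI_{\zeta_1}\to0$, a contradiction. $\Box$

\medskip
\emph{Proof of proposition \ref{p.sharp}.} Take $\zeta_1\in\cN_n(M)$ with $PI_{\zeta_1}\ge\pi_n/2$, and take $h$ as in (\ref{choice}). If such an estimator existed, contiguity and (\ref{fine}) would give $\sqrt{n/\pi_n}\,\pp u_{\zeta_1,h}=o_P(1)$. The first term on the right of (\ref{u}) is $\pm I_{\zeta_1}U(1)$, whose variance is of exact order $\pi_n$ by lemma \ref{l.info}. The second term has second moment $O(1/n)=o(\pi_n)$. The summands are bounded and $n\pi_n\to\infty$, so Lindeberg's theorem gives a contradiction. $\Box$

\medskip
\emph{Proof of theorem \ref{t.limit}.} Since $E_*e^\xi=1$, the function $s_n$ is a distribution function on $[a,b]$ for the measure
\[J\mapsto nP[(e^\xi-1-\xi)\ind\{Y\in J\}].\]
It is continuous, so the first marginal of $\nu_n$ is Lebesgue measure on $[s_n(a),s_n(b)]$. As $|\xi|\lesssim1$, vague limit points exist and belong to $\mathcal V$.

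Recall that $\xi=0$ when $Y\notin(a,b]$. For $s\ge0$, let $Q_n^*(s)$ be the sum of the $\xi_i$ with $0<s_n(Y_i)\le s$. For $s<0$, let it be the sum of those with $s<s_n(Y_i)\le0$. Almost surely, $\xi_i=0$ whenever $Y_i$ lies in one of the countably many intervals on which $s_n$ is constant. Hence $Q_n=Q_n^*\circ s_n$.

Let $t(\cdot)$ be a step function supported in $[-M,M]$, and put $y=t(s_n(Y))\xi$. Using $E_*(e^\xi-1)=0$, we get
\[nP(e^{iy}-1)=\int\chi(t(s),x)\,\nu_n(ds,dx)\to\int\chi(t(s),x)\,\nu(ds,dx).\]
This proves convergence of the finite-dimensional distributions. If $z$ is uniformly bounded with mean zero, then
\[n\big|P[(e^{iy}-1)(e^{iz/\sqrt n}-1)]\big|\lesssim\sqrt n\,P|y|\lesssim\{\pi_n(M)\,nPy^2\}^{1/2}\to0.\]
So the joint characteristic function of $n\pp y$ and $\sqrt n\,\pp z$ factorizes asymptotically. By theorem \ref{t.iff}, this gives the asserted independence for finite-dimensional distributions.

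For tightness, write the increments of $Q_n^*$ over adjacent intervals $J_1,J_2\subset[-M,M]$ as $\sum_iy_{1i}$ and $\sum_iy_{2i}$. We have $y_{1i}y_{2i}=0$, $n|Py_j|\le|J_j|$ and $nPy_j^2\lesssim|J_j|$. Expanding the product gives
\[E\Big[\Big(\sum_iy_{1i}\Big)^2\Big(\sum_iy_{2i}\Big)^2\Big]\le\prod_{j=1}^2\{nPy_j^2+(nPy_j)^2\}\lesssim|J_1||J_2|.\]
This is the moment criterion of \cite[theorem 13.5]{b99}. Since $Q_\nu$ is continuous in probability, (i) follows.

By theorem \ref{t.rate}, $s_n(\hat\zeta_n)$ and $R_n$ are tight. By theorem \ref{t.oracle}, for every $M$,
\[\sup_{|s|\le M}Q_n^*(s)-o_P(1)\le R_n=Q_n^*(s_n(\hat\zeta_n))+o_P(1).\]
Let $(Q_\nu,\hat s,R)$ be a weak limit of the triple. An almost sure representation gives
\[\sup Q_\nu\le R\le Q_\nu(\hat s)\vee Q_\nu(\hat s-),\]
which proves (ii). If $\mathcal M_\nu$ is a point, then $\hat s$ is a function of $Q_\nu$. This completes (iii).

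For the converse, write $\nu(ds,dx)=ds\,\nu^s(dx)$. Take the Cox model with $C=\tau=1$, $A_0(t)=t$, $d=q=1$ and $(\alpha_0,\eta_0,\beta_0,\zeta_0)=(0,1,0,0)$. Let $Y$ be uniform on $[-2,2]$, and let $[a,b]=[-1,1]$. When $|Y|>1$, let $Z$ be a symmetric random sign, constant in time. This ensures B.

Given $Y=y\in[-1,1]$, draw $x$ from $\nu^{\sqrt n\,y/4}$, and replace it by $n^{-1/8}$ if $|x|<n^{-1/8}$. Set $Z(t)=x\ind\{t\le t_*\}$ if $y\le0$, and $Z(t)=-x\ind\{t\le t_*\}$ if $y>0$. For large $n$ we can choose $t_*=t_*(x,y)$ so that
\[P[T\le t_*\mid Z,Y]=\frac{n^{-1/2}}{e^x-1-x}=O(n^{-1/4}).\]
Then $\xi=x\ind\{T\le t_*\}-(e^x-1)H_0(T\wedge t_*)$ and $-E_*\xi=n^{-1/2}$. Thus $s_n(\zeta)=\sqrt n\,\zeta/4$, and the assumptions of the theorem hold. On $\{T\le t_*\}$ we have $\xi=x\{1+O(n^{-1/4})\}$. This event therefore carries a fraction $1-o(1)$ of $E_*(e^\xi-1-\xi)$, uniformly in $(x,y)$. Hence $\nu_n\to\nu$. $\Box$

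\medskip
\emph{Proof of corollary \ref{c.gauss}.} The only possible limit $\nu$ is concentrated on $x=0$. For it, $Q_\nu$ has the law of $s\mapsto\mathbb B(2s)-|s|$. The suprema of this process over the two half-lines are independent standard exponential variables. Apply theorem \ref{t.limit}. $\Box$

\medskip
\emph{Proof of corollary \ref{c.poly}.} By lemma \ref{l.info}, $\mathcal I(y)\asymp E[A_0(C)\mid Y=y]$. So, by (\ref{mu}), $K(\zeta)$ has the order of $\int_{J(\zeta)}\rho_n(y)^2dy$ near $\zeta_0$. All norms on polynomials of degree at most $q$ are equivalent. Hence $nK(\zeta_0\pm\epsilon)\to\infty$ for every small $\epsilon>0$. Thus $\cN_n(M)$ shrinks to $\zeta_0$, and the assumptions of theorem \ref{t.limit}, including S, hold.

The coefficients of $\rho_n$ are bounded, so $\rho_n\to0$ uniformly on $\cN_n(M)$. For $Y$ in that set, $\xi=\pm\rho_n(Y)U(1)+O(\rho_n(Y)^2)$, and corollary \ref{c.gauss} applies. For such $Y$, passing to the model with $\alpha=0$ and $\eta=0$ changes $U(1)$ by $o(1)$, and changes the conditional density by a factor $1+o(1)$. Therefore, uniformly on $\cN_n(M)$,
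\[2K(\zeta)=2P[I_\zeta(e^\xi-1-\xi)]=\{1+o(1)\}f_Y(\zeta_0)\mathcal I(\zeta_0)\int_{J(\zeta)}\rho_n(y)^2dy.\qquad\Box\]

\emph{Proof of corollary \ref{c.lr}.} Theorems \ref{t.rate} and \ref{t.oracle} give $R_n\le\sup_\zeta Q_n(\zeta)+o_P(1)$. Given $Y_1,\ldots,Y_n$, the variables $e^{\xi_i}$ are independent with mean one. As $\zeta$ moves away from $\zeta_0$ on either side, $e^{Q_n(\zeta)}$ is thus a nonnegative martingale starting at one. The two sides are conditionally independent. Doob's inequality gives $P[\sup Q_n\le x]\ge(1-e^{-x})^2$, and the right side is continuous in $x$. $\Box$

\end{document}
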